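\documentclass[11pt]{article}

\usepackage{cite}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, xspace}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\is}{\textsf{INDEPENDENT-SET}\xspace}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\normsq}[1]{\norm{#1}_2^2}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On a sharp complexity threshold for Mumford-Shah type deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated quadratic regularization is a relaxation of the $\ell_0$ penalty on differences, and both lead to NP-hard problems for general operators. We ask whether the relaxation can ever lower the complexity, and show that it can, at a sharp threshold. For an image of $N$ pixels observed through a horizontal and a vertical two-point average, the problem with penalty $\min\{\alpha u^2,\gamma\}$ can be solved exactly in polynomial time if $\alpha\le 1/4$. For every fixed $\alpha>1/4$, and in the $\ell_0$ limit, its minimum is NP-hard to approximate even to within an additive error $N^{1-\eps}$. We locate the threshold for all pairs of positive two-tap blurs, and for a one-dimensional signal observed through a blur and an echo. The functional is non-convex on both sides of the threshold.

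\vspace{1mm}
\noindent {\bf Keywords:} inverse problems, Mumford-Shah functional, truncated quadratic regularization, sparse recovery, submodularity, NP-hard, INDEPENDENT-SET
\end{abstract}

\section{Introduction}

Let $x\in\bR^N$ be a piecewise smooth signal or image, to be recovered from noisy linear measurements $y\approx Ax$. Call a pair of neighboring samples an \emph{edge}, and let $(Dx)_e$ be the difference of $x$ across the edge $e$. The \emph{truncated quadratic minimization problem} asks for a minimizer of
\begin{equation}\label{eq:J}
\cJ_\alpha(x)=\normsq{Ax-y}+\sum_e Q_\alpha\big((Dx)_e\big),
\qquad Q_\alpha(u)=\min\{\alpha u^2,\gamma\}.
\end{equation}
Small differences are smoothed with stiffness $\alpha>0$, while large ones count as jumps and cost $\gamma>0$ each. The model goes back to Geman and Geman \cite{geman} and to Blake and Zisserman \cite{bz}, and is a discrete form of the Mumford-Shah functional \cite{chambolle}. As $\alpha\to\infty$ the penalty increases to $Q_\infty(u)=\gamma\abs{u}_0$, where $\abs{u}_0$ is $1$ for $u\ne0$ and $0$ for $u=0$. Thus $\cJ_\alpha$ is a relaxation of the $\ell_0$, or Potts, functional $\cJ_\infty$, and $\alpha$ says how tight the relaxation is.

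\medskip\noindent
For signals and $A=I$, dynamic programming finds a global minimizer \cite{chambolle}. For general $A$, iterative thresholding finds a local one \cite{fw}. Alexeev and Ward \cite{aw} proved that global minimization is NP-hard, even up to an additive error, and observed that their proof does not distinguish the $\ell_0$ penalty from its relaxation. Hardness has since been shown for the Potts functional \cite{swd}, and for a wide class of concave penalties with polynomially large error \cite{chen}. Quadratic problems with an $\ell_0$ term remain hard for banded matrices \cite{fg}. These reductions design the operator. For images, Potts energies with general data costs are NP-hard \cite{bvz}.

\medskip\noindent
The familiar positive results require a convex penalty \cite{ishikawa}, an interaction graph of small treewidth \cite{bfgk}, or a penalty mild enough to leave the whole functional convex \cite{selesnick}. None of these applies to \eqref{eq:J} on an image. In particular, $Q_\alpha$ has concave corners for every finite $\alpha$. Closest to our algorithm is the work of Atamt\"urk and G\'omez \cite{ag} and of Han, G\'omez and Pang \cite{hgp}, who solve $\ell_0$-regularized problems whose Hessian has nonpositive off-diagonal entries.

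\medskip\noindent
In this paper we ask whether the relaxation ever helps: is there a natural operator for which $\cJ_\infty$ is hard to minimize and $\cJ_\alpha$ is easy? Fix positive rationals $a,b,a',b'$. We study two models, each with $N=L^2$ samples. In both, $A$ lists the stated measurements for all indices at which they are defined.
\begin{itemize}
\item \emph{The image model.} Here $x$ is an $L\times L$ array, edges join horizontally or vertically adjacent pixels, and we observe two motion-blurred copies,
\[
a x_{i,j}+b x_{i+1,j},\qquad a' x_{i,j}+b' x_{i,j+1}.
\]
Put $\alpha_*=\min\{ab,a'b'\}$.
\item \emph{The signal model.} Here $L$ is odd, edges join consecutive samples as in \cite{aw}, and we observe a blurred copy and a copy with an echo,
\[
a x_i+b x_{i+1},\qquad a' x_i+b' x_{i+L}.
\]
Put $\alpha_*=ab$.
\end{itemize}
We show that in both models a global minimizer can be computed exactly in polynomial time if $\alpha\le\alpha_*$ (Corollary~\ref{cor:easy}). For every fixed $\alpha\in(\alpha_*,\infty]$ and $\gamma,\eps>0$, it is NP-hard to approximate the minimum to within $N^{1-\eps}$ (Corollary~\ref{cor:hard}), although ordinary least squares already comes within $2\gamma N$. The reduction chooses only $L$ and the data $y$. Throughout, data and finite parameters are rational and written in binary.

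\section{The relaxation reformulated as an $\ell_0$ problem}

We begin by giving each jump its own variable, as in half-quadratic regularization \cite{gy}. For finite $\alpha$,
\begin{equation}\label{eq:moreau}
Q_\alpha(u)=\min_{v\in\bR}\ \alpha(u-v)^2+\gamma\abs{v}_0 .
\end{equation}
Assume that $A$ and $D$ have no common null vector, as is the case in both models. Then $H=A^TA+\alpha D^TD$ is positive definite. For a fixed vector $v$ indexed by the edges, $\normsq{Ax-y}+\alpha\normsq{Dx-v}$ is minimized at $x(v)=H^{-1}(A^Ty+\alpha D^Tv)$, with value
\begin{equation}\label{eq:f}
f(v)=v^T(\alpha I-\alpha^2K_\alpha)v-2\alpha\, v^TDH^{-1}A^Ty+\text{const},
\qquad K_\alpha=DH^{-1}D^T .
\end{equation}
The quadratic $f$ is nonnegative, hence convex. Exchanging the minimizations over $x$ and $v$ gives the following.

\begin{lemma}\label{lem:l0}
The minimum of $\cJ_\alpha$ equals the minimum of $f(v)+\gamma\norm{v}_0$. If $\hat v$ attains the latter, then $x(\hat v)$ minimizes $\cJ_\alpha$.
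\end{lemma}

\section{Reduction to submodular minimization}

A set function $\Phi$ is \emph{submodular} if $\Phi(S\cup T)+\Phi(S\cap T)\le\Phi(S)+\Phi(T)$ for all $S$ and $T$. A rational submodular function that can be evaluated in polynomial time can be minimized in polynomial time \cite{gls}. Convex quadratic programs can also be solved exactly in polynomial time \cite{ktk}.

\medskip\noindent
Call a symmetric matrix $K$ \emph{balanced} if there are signs $\sigma_e=\pm1$ with $\sigma_e\sigma_{e'}K_{ee'}\ge0$ for all $e,e'$. The next theorem applies the lattice argument of \cite{topkis,hgp} to Lemma~\ref{lem:l0}. We include that argument for completeness.

\begin{theorem}\label{thm:easy}
If $K_\alpha$ is balanced, then a global minimizer of $\cJ_\alpha$ can be computed in polynomial time, for all $y$ and $\gamma$.
\end{theorem}

\begin{proof}
The signs $\sigma_e$ can be found by propagating along the nonzero entries of $K_\alpha$. Replace each $v_e$ by $\sigma_ev_e$. The Hessian of $f$ then has nonpositive off-diagonal entries, so
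\[
f(v\vee v')+f(v\wedge v')\le f(v)+f(v')
\]
for the entrywise maximum and minimum. For sets of edges $P$ and $M$, put
\begin{align*}
\mathcal B(P,M)&=\{v:\ v_e\le0\text{ for }e\notin P,\ \ v_e\ge0\text{ for }e\in M\},\\
\Phi(P,M)&=\min_{v\in\mathcal B(P,M)}f(v)+\gamma\abs{P}+\gamma\abs{M^c}.
\end{align*}
Every $v\in\mathcal B(P,M)$ has $\norm{v}_0\le\abs P+\abs{M^c}$, with equality if $P=\{e:v_e>0\}$ and $M=\{e:v_e\ge0\}$. It therefore suffices to minimize $\Phi$.

If $v\in\mathcal B(P,M)$ and $v'\in\mathcal B(P',M')$, then $v\vee v'\in\mathcal B(P\cup P',M\cup M')$ and $v\wedge v'\in\mathcal B(P\cap P',M\cap M')$. Hence $\Phi$ is submodular on two disjoint copies of the edge set. Each evaluation of $\Phi$ is a convex quadratic program.
\end{proof}

\begin{corollary}\label{cor:easy}
Suppose that there are signs $s_i=\pm1$ such that
\[
s_is_j(A^TA)_{ij}\le0\quad\text{for all }i\ne j,
\qquad (A^TA)_{ij}\ge\alpha\quad\text{for every edge }\{i,j\}.
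\]
Then $\cJ_\alpha$ can be minimized exactly in polynomial time. In particular, this holds in the image and signal models for $\alpha\le\alpha_*$.
\end{corollary}

\begin{proof}
Let $\Sigma$ be the diagonal matrix of the $s_i$. The ends of each edge have opposite signs, so every row of $D\Sigma$ is nonnegative or nonpositive. The matrix $\Sigma H\Sigma$ is positive definite with nonpositive off-diagonal entries. Its inverse equals $C^{-1}\sum_{n\ge0}(I-\Sigma H\Sigma/C)^n$ for large $C$, and is thus entrywise nonnegative. Hence $K_\alpha=(D\Sigma)(\Sigma H\Sigma)^{-1}(D\Sigma)^T$ is balanced. In the image model take the checkerboard signs, and in the signal model take $s_i=(-1)^i$.
\end{proof}

\section{The interaction of jumps above the threshold}

Failure of this sign condition does not by itself imply hardness, as one-dimensional denoising shows. We will show that above the threshold, distant jumps can be made to repel horizontally and attract vertically. This is enough to encode a planar graph.

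\medskip\noindent
Fix $\gamma$ and $\alpha\in(\alpha_*,\infty]$. After transposing the image if necessary, we have
\[
\omega:=ab/\alpha\in[0,1).
\]
The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters. Take $L\ge3$ odd, and lay out a signal in $L$ rows of length $L$. The two operators then coincide, apart from the measurements that join the end of one row to the start of the next.

\medskip\noindent
Cut each row into \emph{cells} $\{1,2\},\{3,4\},\dots$, the last of which has three pixels. An edge is \emph{inner} if it lies within a cell and \emph{outer} otherwise. We give the label $(k,j)$ both to the cell $\{(2k-1,j),(2k,j)\}$ and to its inner edge. Let $D_0$ consist of the rows of $D$ for the inner edges, all oriented from left to right. It is surjective. Define a positive semidefinite matrix $\Gamma$ by
\begin{equation}\label{eq:Gamma}
r^T\Gamma r=\min_x\ \normsq{Ax}+\alpha\normsq{D_0x-r}.
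\end{equation}
For $\alpha=\infty$, the last term stands for the constraint $D_0x=r$. Given a vector $v^*$ on the inner edges, set
\[
F(v)=(v-v^*)^T\Gamma(v-v^*)+\gamma\norm{v}_0 .
\]
We reduce to $F$ by forcing the outer edges to jump.

\begin{lemma}\label{lem:force}
Given a rational $v^*$, one can compute in polynomial time data $y$ such that
\[
\abs{\min\cJ_\alpha-\gamma N_{\rm out}-\min F}\le3\gamma,
\]
where $N_{\rm out}$ is the number of outer edges.
\end{lemma}

\begin{proof}
Choose $x^*$ with $D_0x^*=v^*$, and let
\[
\cJ'(x)=\normsq{A(x-x^*)}+\sum_{e\text{ inner}}Q_\alpha((Dx)_e).
\]
By \eqref{eq:moreau} and \eqref{eq:Gamma}, $\min\cJ'=\min F$.

The null space of $A$ is either trivial or spanned by a vector $\chi$ with nonzero entries of alternating signs. In the second case $D\chi$ has no zero entry. Choose a vector $\zeta$ that is constant on each cell and has different values on different cells. If $\chi$ exists, require also that
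\[
(D\zeta)_e/(D\chi)_e\ne(D\zeta)_{e'}/(D\chi)_{e'}
\]
whenever the outer edges $e,e'$ join different pairs of cells. These conditions exclude polynomially many hyperplanes, so cell values $\tau,\tau^2,\tau^3,\dots$ satisfy them for some polynomially bounded integer $\tau$. For every such pair $e,e'$, the number
\[
\min_x\ \normsq{Ax}+(Dx+D\zeta)_e^2+(Dx+D\zeta)_{e'}^2
\]
is then positive. The least of these numbers, $\delta$, is computable in polynomial time.

Set $y=A(x^*+B\zeta)$ for an integer $B$ to be chosen. Then
\[
\cJ_\alpha(x+B\zeta)=\cJ'(x)+\sum_{e\text{ outer}}Q_\alpha\big((Dx+BD\zeta)_e\big),
\]
which gives $\min\cJ_\alpha\le\min F+\gamma N_{\rm out}$. Let $x$ minimize the displayed expression. Comparison with $x=0$ gives $\normsq{Ax}\le4\normsq{Ax^*}+4\gamma N$. If two edges $e,e'$ as above both cost less than $\gamma$, then testing with $x/B$ yields
\[
B^2\delta\le4\normsq{Ax^*}+4\gamma N+2\gamma/\alpha .
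\]
Choose $B$, of polynomial bit length, so that this fails. All outer edges that cost less than $\gamma$ then join the same two cells, so there are at most three of them.
\end{proof}

\noindent
Formula \eqref{eq:Gamma} also makes sense on the infinite lattice of two-pixel cells, with $x$ and $r$ in $\ell_2$. A \emph{system} is obtained from this lattice, or from one of the two models, by deleting any set of cells together with all terms of \eqref{eq:Gamma} that involve them. Call two cells adjacent if they share a measurement before the deletion, and let $d$ be the resulting graph distance. Inner edges take the positions of their cells. A ball of radius $\rho\ge1$ contains $O(\rho^2)$ cells. The first two parts of the next lemma are the usual decay of banded inverses \cite{dms}.

\begin{lemma}\label{lem:local}
The following hold uniformly over all systems.
\begin{enumerate}
\item[(i)] $\abs{\Gamma_{ee'}}\le C\exp(-c\,d(e,e'))$.
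\item[(ii)] If two systems coincide within distance $\rho$ of $e$, then their entries $\Gamma_{ee'}$ differ by at most $C\exp(-c\rho)$.
\item[(iii)] Let $z,z'$ be consecutive two-pixel cells in a row, and let $r_{z'}=0$. For every $x$, the terms of \eqref{eq:Gamma} involving only these two cells sum to at least $c\,r_z^2$. In particular, $\Gamma_{zz}\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=A^TA$, and let $E$ be a right inverse of $D_0$ that acts on each cell separately, in a way depending only on the size of the cell. Substituting $x=Er+\xi$ gives
\[
\Gamma=E^T(G-GH_0^{-1}G)E,\qquad H_0=G+\alpha D_0^TD_0 .
\]
For $\alpha=\infty$, replace $H_0^{-1}$ by $P(P^TGP)^{-1}P^T$, where the columns of $P$ are the indicators of the cells.

Since $a+b\ne0$, the terms within a single cell are positive definite in its pixels, or in their common value if $\alpha=\infty$. So $H_0$, or $P^TGP$, has its spectrum in a fixed interval $[c,C]$. Expand the inverse in a Neumann series. The $n$th term has norm at most $C^{-1}(1-c/C)^n$, and each of its rows involves only cells within distance $n$. This proves (i) and (ii).

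The minimum over $x$ of the terms in (iii) is a constant times $r_z^2$. If these terms all vanish, then $x$ is constant on $z'$, hence zero on $z'$, hence zero on $z$. This forces $r_z=0$, so the constant is positive.
\end{proof}

\noindent
On the infinite lattice, $\Gamma$ is translation invariant. Write $\Gamma_\infty(k,j)$ for its entry between the cells $(0,0)$ and $(k,j)$. The assumption $\omega<1$ enters in the next lemma.

\begin{lemma}\label{lem:kernel}
There are $\mu_1,\mu_2>0$ such that, as $k$ and $j$ tend to infinity through even values,
\begin{equation}\label{eq:axes}
\Gamma_\infty(k,0)=e^{-\mu_1k+o(k)},\qquad \Gamma_\infty(0,j)=-e^{-\mu_2j+o(j)} .
\end{equation}
Moreover, there is $\vartheta\in(1,\frac32]$ such that for all $k,j$, with $X=\mu_1\abs k$ and $Y=\mu_2\abs j$,
\begin{equation}\label{eq:offaxis}
\abs{\Gamma_\infty(k,j)}\le Ce^{-\frac34\max\{X,Y\}},\qquad
\abs{\Gamma_\infty(k,j)}\le Ce^{-\vartheta\min\{X,Y\}} .
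\end{equation}
\end{lemma}

\begin{proof}
Write the two values of $(-1)^{i+j}x_{i,j}$ on a cell as $s+t$ and $s-t$, so that $(D_0x)_{(k,j)}=(-1)^j2s_{k,j}$. Take Fourier transforms, with $\theta$ dual to $k$ and $\phi$ dual to $j$, and put
\[
q=2+2\cos\theta,\qquad p=p_0+g(2-2\cos\phi),\qquad
p_0=\frac{a^2+b^2+(a'-b')^2}{ab}\ge2,\qquad g=\frac{a'b'}{ab}.
\]
As a form in $(s,t)$, the quantity $\normsq{Ax}/(ab)$ has a $2\times2$ symbol. Its diagonal entries are $2p-q$ and $2p+q$, and its off-diagonal entries have modulus $2\abs{\sin\theta}$. Its determinant is therefore $4(p^2-q)$, and minimizing over $t$ leaves $\frac{p^2-q}{2p+q}\abs{2\hat s}^2$. Now add the second term of \eqref{eq:Gamma} and minimize over $s$. We find that $(-1)^j\Gamma_\infty(k,j)/(ab)$ is the $(k,j)$ Fourier coefficient of
\begin{equation}\label{eq:symbol}
\frac{p^2-q}{W}=\frac1{1-\omega}\left(\frac{p(p+2)}{W}-1\right),
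\qquad W=\omega p^2+2p+(1-\omega)q .
\end{equation}
We will use that the $k$th Fourier coefficient of $1/(2\cosh\mu\mp2\cos\theta)$ is $(\pm1)^ke^{-\mu\abs k}/(2\sinh\mu)$.

\emph{The horizontal axis.} For fixed $\phi$ we have $W=(1-\omega)(2\cosh\mu+2\cos\theta)$, where $\mu=\mu(\phi)>0$ is defined by
\[
(1-\omega)(2\cosh\mu-2)=\omega p^2+2p .
\]
For even $k>0$, the entry $\Gamma_\infty(k,0)$ is thus the integral of $e^{-\mu(\phi)k}$ against a positive continuous density. The first half of \eqref{eq:axes} follows with $\mu_1=\min\mu=\mu(0)$.

\emph{The vertical axis.} Fix $\theta$ with $0<q<4$, and view $W$ as a polynomial in $p$. It is positive at $p=0$ and equals $(1-\omega)(q-4)<0$ at $p=-2$. So it has a root $p_1\in(-2,0)$ with $W'(p_1)>0$. If $\omega>0$, it has a second root $p_2<-2$ with $W'(p_2)<0$. The residue of $p(p+2)/W$ is negative at each root. The polynomial part has degree at most one in $p$, and does not contribute for $j\ge2$. Furthermore,
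\[
p-p_i=g(2\cosh\nu_i-2\cos\phi),\qquad\text{where}\quad g(2\cosh\nu_i-2)=p_0-p_i .
\]
Define $\mu_2>0$ by $g(2\cosh\mu_2-2)=p_0$. Then $\nu_i>\mu_2$, and $\nu_1\to\mu_2$ as $q\to0$. Integrating over $\theta$ gives
\[
\Gamma_\infty(0,j)=-\int e^{-\nu(j-2)}\,d\pi(\nu)\qquad\text{for even }j\ge2,
\]
where $\pi$ is a positive measure whose support has minimum $\mu_2$. The case $j=2$ shows that $\pi$ is finite. This proves the second half of \eqref{eq:axes}.

\emph{Other directions.} Suppose that $W$ has no zero with $\abs{\im\theta}\le\lambda_1\mu_1$ and $\abs{\im\phi}\le\lambda_2\mu_2$. Shifting contours then gives $\abs{\Gamma_\infty(k,j)}\le Ce^{-\lambda_1X-\lambda_2Y}$. We check three choices of $(\lambda_1,\lambda_2)$.

For $(\frac34,0)$ we have $\re W>0$, since $p\ge p_0$ and $\re q\ge2-2\cosh(\frac34\mu_1)$. For $(0,\frac34)$ we have $\re p>0$, whereas the roots of $W$ are real and nonpositive for all $q\in[0,4]$. These two choices give the first bound in \eqref{eq:offaxis}.

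Finally, let $\lambda_2$ be small. Then $\re p\ge p_0-O(\lambda_2^2)$ and $\im p=O(\lambda_2)$, so
\[
\re(\omega p^2+2p)\ge\omega p_0^2+2p_0-O(\lambda_2^2).
\]
Hence $\re W>0$ for $\lambda_1=1-C\lambda_2^2$ with a suitable $C$. For small $\lambda_2>0$ we have $\lambda_1+\lambda_2>1$, which gives the second bound.
\end{proof}

\noindent
A single entry $v^*_z$ with $\Gamma_{zz}(v^*_z)^2=\gamma$ costs as much to ignore as to fit by a jump, so it acts as a bit. We need to know that many such bits, placed far apart, do not produce jumps elsewhere.

\begin{lemma}\label{lem:support}
There are constants $\ell,\eps_0>0$ with the following property. Let $Z$ be a set of cells at distance more than $5\ell$ from one another and from the boundary of the array. Let $v^*$ be supported on $Z$, with $\abs{\Gamma_{zz}(v_z^*)^2-\gamma}\le\eps_0$ for $z\in Z$. Then every minimizer of $F$ is supported in $Z$.
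\end{lemma}

\begin{proof}
Take $\ell\ge3$ and $\eps_0\le\gamma/2$. By Lemma~\ref{lem:local}, $c\le\abs{v^*_z}\le C$ on $Z$. Let $v$ be a minimizer with support $S$, and put $r=v-v^*$. Join two points of $S\cup Z$ if their distance is at most $\ell$. Let $Z_0$ consist of the isolated points that belong to $Z$, and let $T=(S\cup Z)\setminus Z_0$. We must show that $T$ is empty.

Delete all cells within distance one of $T$, and let $\Gamma'$ be the matrix of the remaining system. Evaluate \eqref{eq:Gamma} at its minimizing $x$. Then $r^T\Gamma r$ is at least $r_{Z_0}^T\Gamma'r_{Z_0}$ plus the deleted terms.

Consider a connected component of $T$ that contains $n_Z$ points of $Z$ and $n_S\ge1$ points of $S$. If $n_S\ge2n_Z$, then
\[
\gamma n_S\ge\gamma n_Z+\gamma(n_S+n_Z)/3 .
\]
This case includes all components with $n_Z\ge2$. Indeed, a simple path from $z\in Z$ to another point of $Z$ first visits two points of $S\setminus Z$ within distance $2\ell$ of $z$, and these pairs are disjoint for different $z$. The only other case is a component $\{z,e\}$ with $z\in Z\setminus S$ and $e\in S\setminus Z$. There $r_z=-v_z^*$, and $r$ vanishes on at least one horizontal neighbor of $z$. By Lemma~\ref{lem:local}(iii), the deleted terms at $z$ sum to at least a positive constant. Summing over the components gives
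\begin{equation}\label{eq:lower}
F(v)\ge r_{Z_0}^T\Gamma'r_{Z_0}+\gamma\abs{S\cap Z_0}+\gamma\abs{Z\cap T}+c_1\abs T,
\end{equation}
where $c_1>0$ does not depend on $\ell$ or $\eps_0$.

On $Z_0$, the matrix $\Gamma'$ has diagonal entries at least $c$ and absolute off-diagonal row sums $O(e^{-c\ell})$. Minimize the first term of \eqref{eq:lower} over the coordinates in $S\cap Z_0$, keeping the others fixed. For large $\ell$, diagonal dominance shows that the resulting vector $\tilde r$ has bounded entries. Let $v'=v^*+\tilde r$ on $Z_0$, and $v'=0$ elsewhere. This vector is supported in $S\cap Z_0$, so Lemma~\ref{lem:local}(i) gives
\[
F(v')\le\tilde r^T\Gamma\tilde r+\gamma\abs{S\cap Z_0}+\big(\gamma+\eps_0+O(e^{-c\ell})\big)\abs{Z\cap T}.
\]
Since $d(z,T)>\ell$ on $Z_0$, parts (i) and (ii) of that lemma give
\[
\abs{\tilde r^T(\Gamma-\Gamma')\tilde r}\le C\sum_{z,z'\in Z_0}e^{-c\max\{d(z,T),\,d(z,z')\}}\le Ce^{-c'\ell}\abs T
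\]
for a constant $c'>0$. Therefore $F(v)-F(v')\ge\frac12c_1\abs T$ when $\ell$ is large and $\eps_0$ is small. As $v$ is a minimizer, $T$ is empty.
\end{proof}

\section{Reduction from \is}

The problem \is asks for the largest number $\ind(\cG)$ of pairwise nonadjacent vertices in a graph $\cG$. It is NP-hard for planar graphs of maximum degree three \cite{gj}. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with its vertices at grid points and its edges as internally disjoint grid paths \cite{valiant}. We call these paths \emph{wires}. Encoding this problem in planar spin systems is an idea of Barahona \cite{barahona}; see \cite{pichler} for a version with decaying long-range interactions.

\begin{theorem}\label{thm:hard}
Let $\cG$ be a planar graph with $n\ge2$ vertices and maximum degree three, and let $m\ge1$. In either model, one can compute in time polynomial in $m$ and $n$ an odd $L\le mn^C$, a rational vector $v^*$, and rationals $F_0$ and $w\ge n^{-C}$ such that
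\[
\abs{\min F-F_0+m^2w\,\ind(\cG)}\le\tfrac14m^2w .
\]
\end{theorem}

\begin{proof}
\emph{The layout.} We may assume that every wire has a horizontal segment. To arrange this, scale the drawing by three, and on each vertical wire replace the middle third of one old grid segment by a three-step detour to the right. Place $m^2$ disjoint copies of the drawing in an $m\times m$ array on one grid.

Fix $\eta>0$ so small that $2(1-2\eta)$ and $\vartheta(1-\eta)$ are both at least $1+2\eta$. Fix an integer $M\ge2/\eta$, and let $R$ be large. Stretch the grid so that a horizontal unit segment is $U$ cells long and a vertical one is $V$ rows long. Here $U$ and $V$ are multiples of $2M(M+1)$ with
\[
\mu_1U/M,\ \ \mu_2V/M\ \in\ [(1-\eta/2)R,\ R].
\]
Divide each unit segment of each wire into $M$ equal \emph{links}. If a wire now has an even number of horizontal links, divide one of its horizontal segments into $M+1$ equal links instead. Every wire then has an odd number of horizontal links, and all links have even length.

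Let $Z$ consist of the vertices and the endpoints of the links. We have $\abs Z\le m^2n^C$, independently of $R$. Surround the layout by a margin whose width is its side length plus $\lceil R^2\rceil$, and enlarge the result to a square of odd side $L$.

\emph{The couplings.} Measure displacements in the coordinates $X,Y$ of Lemma~\ref{lem:kernel}. Each link has length between $(1-\eta)R$ and $R$. Consider two points of $Z$ that are not linked. If they lie on the same grid line or on parallel grid lines, then $\max\{X,Y\}\ge2(1-\eta)R$. Otherwise, one is interior to a horizontal segment and the other to a vertical segment, and $\min\{X,Y\}\ge(1-\eta)R$. Also, for $i\ge1$, only $O(i^2)$ points of $Z$ have $\max\{X,Y\}\le iR$ from a given point.

By Lemma~\ref{lem:local} and the choice of margin, replacing $\Gamma$ by $\Gamma_\infty$ on $Z$ causes an absolute error of $O(e^{-3R})$ in total in each row. Put
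\[
J_{zz'}=\frac{2\gamma\,\Gamma_{zz'}}{\sqrt{\Gamma_{zz}\Gamma_{z'z'}}},\qquad
w=e^{-(1+\eta)R},\qquad \Delta=e^{-(1-2\eta)R}.
\]
For large $R$, \eqref{eq:axes} shows that $J_{zz'}$ is positive on horizontal links and negative on vertical links, with $w\le\abs{J_{zz'}}\le\Delta$. By \eqref{eq:offaxis} and the choice of $\eta$,
\begin{equation}\label{eq:errors}
\Delta^2+\max_{z\in Z}\sum_{\substack{z'\in Z\setminus\{z\}\\ \text{not linked to }z}}\abs{J_{zz'}}=O(we^{-\eta R}).
\end{equation}

\emph{A Boolean energy.} Give each $z\in Z$ a variable $t_z\in\{0,1\}$. Along a wire $z_0,\dots,z_k$, define literals $l_i\in\{t_{z_i},1-t_{z_i}\}$ as follows. Start with $l_0=t_{z_0}$, and switch between the two forms exactly at the horizontal links. Their number is odd, so $l_k=1-t_{z_k}$. Assign to the wire the penalty
\[
\sum_{i=1}^k\abs{J_{z_{i-1}z_i}}\,l_{i-1}(1-l_i).
\]
The coefficient of $t_{z_{i-1}}t_{z_i}$ in this sum is $J_{z_{i-1}z_i}$. If $t_{z_0}=t_{z_k}=1$, the literals go from $1$ to $0$ and the penalty is at least $w$. Otherwise, the interior variables can be chosen to make it zero.

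Let $\Xi(t)$ be the sum of all penalties, minus $w$ times the number of vertices with $t_z=1$. If both ends of a wire are selected, we can drop one end and reset the wires at that vertex without increasing $\Xi$. Hence $\min\Xi=-m^2w\,\ind(\cG)$. Expanding the products gives
\[
\Xi(t)=\Xi_0+\sum_{z\in Z}h_zt_z+\sum_{\text{links}}J_{zz'}t_zt_{z'},\qquad h_z=O(\Delta).
\]

\emph{The data.} Set $v_z^*=\sqrt{(\gamma+h_z)/\Gamma_{zz}}$ for $z\in Z$, and $v^*=0$ elsewhere. For large $R$, Lemma~\ref{lem:support} restricts the minimization of $F$ to supports $S\subseteq Z$. Let $t$ be the indicator of $T=Z\setminus S$. Optimizing the entries on $S$ gives the cost
\[
\gamma\abs S+(v_T^*)^T\big(\Gamma_{TT}-\Gamma_{TS}\Gamma_{SS}^{-1}\Gamma_{ST}\big)v_T^* .
\]
Since $\norm{\Gamma_{ST}}=O(\Delta)$ and $\norm{\Gamma_{SS}^{-1}}=O(1)$, the subtracted term is $O(\Delta^2\abs Z)$. Moreover, $\Gamma_{zz}(v_z^*)^2=\gamma+h_z$ and $2\Gamma_{zz'}v_z^*v_{z'}^*=J_{zz'}(1+O(\Delta))$. By \eqref{eq:errors}, the cost equals
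\[
\gamma\abs Z-\Xi_0+\Xi(t)+O(we^{-\eta R}\abs Z),
\]
uniformly in $t$. Put $F_0=\gamma\abs Z-\Xi_0$, and take $R$ to be a sufficiently large constant times $\log n$. The error is then at most $m^2w/8$, and $L$ and $w$ satisfy the stated bounds. The matrix $\Gamma$ is rational and computable in polynomial time. Rounding $v^*$, $w$ and $F_0$ to within $e^{-3R}$ preserves the hypotheses of Lemma~\ref{lem:support} and keeps the error below $m^2w/4$.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\alpha\in(\alpha_*,\infty]$, $\gamma>0$ and $\eps\in(0,1)$. In both the image and the signal model, it is NP-hard to approximate $\min\cJ_\alpha$ to within an additive error $N^{1-\eps}$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:hard} we have $N\le m^2n^{2C}$ and $w\ge n^{-C}$. If $m$ is a sufficiently large fixed power of $n$, then $N^{1-\eps}+3\gamma<m^2w/4$. Take the data $y$ of Lemma~\ref{lem:force}. An approximation to $\min\cJ_\alpha$ now determines the integer $\ind(\cG)$ with error less than $\frac12$.
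\end{proof}

\section{Connection to sparse recovery}

By Lemma~\ref{lem:l0}, relaxing the $\ell_0$ penalty amounts to keeping it and changing the Gram matrix of the jumps to $\alpha I-\alpha^2K_\alpha$. Corollaries~\ref{cor:easy} and~\ref{cor:hard} show that this change can take a problem from NP-hard to polynomial. Further relaxation never destroys balance. Indeed, $0\preceq\alpha K_\alpha\preceq I$, so for $0<\alpha'<\alpha$ the resolvent identity gives
\[
K_{\alpha'}=\sum_{n\ge0}(\alpha-\alpha')^nK_\alpha^{n+1}.
\]
For any operator, the values of $\alpha$ covered by Theorem~\ref{thm:easy} therefore form an initial interval, possibly empty. In our two models, no polynomial-time algorithm reaches past that interval unless P${}={}$NP.

\medskip\noindent
The benefit of the relaxation does not come from the removal of local minima.

\begin{proposition}
In the signal model, for every fixed finite $\alpha$, there are data for which $\cJ_\alpha$ has $2^{\Omega(N)}$ strict local minimizers.
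\end{proposition}

\begin{proof}
Now let $\Gamma=\alpha I-\alpha^2K_\alpha$, which is \eqref{eq:Gamma} with $D$ in place of $D_0$. As in Lemma~\ref{lem:local}, $H$ has its spectrum in $[c,C]$, the entries of $\Gamma$ decay exponentially, and $\Gamma_{ee}\ge c$. Also $\Gamma_{ee}\le\alpha-c$, because $(K_\alpha)_{ee}\ge2/C$.

Choose a set $Z$ of $\Omega(N)$ edges at mutual distance at least a large constant $\ell$. Let $v_z^*=\sqrt{\gamma/\Gamma_{zz}}$ on $Z$ and $v^*=0$ elsewhere, and take $y=Ax^*$ with $Dx^*=v^*$. Then $f(v)=(v-v^*)^T\Gamma(v-v^*)$. For $S\subseteq Z$, let $v$ be the unique minimizer of $f$ among vectors supported in $S$, and put $x=x(v)$. Differentiation in $v$ gives $\alpha(v-Dx)=\Gamma(v-v^*)$. For $e\in S$ and $e'\notin S$, it follows that
\[
(Dx)_e=\sqrt{\gamma/\Gamma_{ee}}+O(\exp(-c\ell)),\qquad
\abs{(Dx)_{e'}}\le\sqrt{\gamma\Gamma_{e'e'}}/\alpha+O(\exp(-c\ell)),
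\]
where we used $\Gamma_{e'z}^2\le\Gamma_{e'e'}\Gamma_{zz}$ for the point $z\in Z$ nearest to $e'$. For large $\ell$, the first quantity is greater than $\sqrt{\gamma/\alpha}$ and the second is smaller. Near $x$, the functional $\cJ_\alpha$ is therefore the quadratic with jump set $S$, whose unique minimizer is $x$. Different sets $S$ give different points.
\end{proof}

\noindent
Corollary~\ref{cor:easy} also covers volumes, spatially varying two-tap blurs, and a signal observed through the single blur $ax_i+bx_{i+1}$ with $\alpha\le ab$. Our hardness proof needs the second channel in order to draw a planar graph. We do not determine the complexity of the single blur for $\alpha>ab$.

\end{document}
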